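\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}
\usepackage{algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cP}{\mathcal P}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{The exact effect of inertia on the alternating direction method of multipliers for robust principal component pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
Inertia is often added to the alternating direction method of multipliers (ADMM) in order to speed it up, but the known gains in the order of convergence rely on smoothness or strong convexity. We determine its effect, at a fixed penalty, on robust principal component pursuit with an $m\times m$ matrix and random outliers. For the usual range of inertial and relaxation parameters, the error cannot decay faster than $k^{-3/2}$, and finding the outliers takes at least order $m^2$ iterations. The same holds for Halpern acceleration. For low rank and a small penalty, we prove that these orders are exact for constant inertia, and that Nesterov's inertia improves them to $k^{-5/2}$ and $m$. The leading constants are explicit. The acceleration holds when the fraction of outliers is below $1/5$. Above $1/5$ the accelerated method is exponentially unstable.

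\section{Introduction}

We study the robust principal component pursuit (RPCP) problem
\begin{equation}\label{rpcp}
\begin{aligned}
\min_{u,v\in \mathbb R^{m\times m}}\ & \|u\|_*+\mu\|v\|_1\\
\textrm{s.t.}\ & u+v=b,
\end{aligned}
\end{equation}
where $\|u\|_*$ is the nuclear norm, $\|v\|_1=\sum_{ij}|v_{ij}|$ and $\mu>0$. The data are $b=u^*+v^*$, with $u^*$ of low rank and $v^*$ a sparse matrix of outliers. Cand\`es et al.\ \cite{CLMW} proved that, with $\mu=m^{-1/2}$, this problem recovers an incoherent $u^*$ from a constant fraction of randomly placed outliers. It is a two-block separable convex problem in which neither block is smooth or strongly convex.

A standard solver for (\ref{rpcp}) is the alternating direction method of multipliers (ADMM) \cite{GM,YY},
\begin{equation}\label{admm}
\left\{
\begin{aligned}
u^{k+1}&=\arg\min_u\{\|u\|_*+\langle y^k,u\rangle+\tfrac\gamma2\|u+v^k-b\|_F^2\},\\
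v^{k+1}&=\arg\min_v\{\mu\|v\|_1+\langle y^k,v\rangle+\tfrac\gamma2\|u^{k+1}+v-b\|_F^2\},\\
y^{k+1}&=y^k+\gamma(u^{k+1}+v^{k+1}-b),
\end{aligned}
\right.
\end{equation}
with penalty $\gamma>0$. The generalized ADMM (GADMM) of Eckstein and Bertsekas \cite{EB} adds relaxation parameters $\lambda_k$. Chen et al.\ \cite{CCMY} and Bo\c t and Csetnek \cite{BC} added inertial parameters $\alpha_k$. Yang and Tang \cite{YT} gave a concise scheme with both, recalled below as Algorithm \ref{alg}, and proved its convergence. In their tests on (\ref{rpcp}) it was faster than (\ref{admm}), but only about as fast as the GADMM. This leaves open whether inertia can do anything on this problem that relaxation cannot.

The general theory does not settle the question. The fixed-point residual of the ADMM is $O(k^{-1/2})$ \cite{HY}, and schemes of Halpern type improve this to $O(k^{-1})$ \cite{Kim,SYZZ}. Nesterov's choice $\alpha_k\to1$ was shown to accelerate by Goldstein et al.\ \cite{GOSB} for two strongly convex blocks, one of them quadratic, and by Patrinos et al.\ \cite{PSB} for Douglas--Rachford splitting with one quadratic term. For two nonsmooth blocks, Poon and Liang \cite{PL} found that the iterates eventually spiral, and that inertia can then slow them down. Their analysis, like the local linear rates in \cite{Boley,LFP}, concerns the iterations after the support and the rank have been identified.

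We analyze the whole run, starting from zero. Almost all of it takes place before identification, and it is there that inertia helps. Our results concern the outlier distribution used in \cite{YT} and are as follows.

(i) For all parameters covered by \cite[Theorem 3.1]{YT}, every rank and every penalty, the error is at least of order $k^{-3/2}$, and identification takes at least order $m^2$ iterations. The dependence on the penalty is explicit. The same bounds hold for Halpern acceleration (Theorem \ref{lower} and Remark \ref{halpern}).

(ii) For low rank and a small penalty, we find the exact asymptotics of the error and of the identification time. Constant inertia $\alpha$ only rescales time by $1/(1-\alpha)$. Nesterov's inertia gives the error $k^{-5/2}$ and identification after order $m$ iterations. Linear convergence at a rate independent of $m$ follows, with no restart or safeguard (Theorem \ref{main}).

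(iii) If $\rho$ is the fraction of outliers, the sharp stability condition is $\rho\alpha(2+3\alpha)<1$, where $\alpha=\lim\alpha_k$. For Nesterov's inertia it reads $\rho<1/5$ (Theorems \ref{main} and \ref{sharp}).

To our knowledge, (i) and (ii) give the first proof that inertia improves the order of the iteration count of the ADMM for (\ref{rpcp}). Several ingredients have precedents. Stagnation caused by small entries is known for the linearized Bregman method \cite{OMDY}, which was accelerated in \cite{HMG} through its smooth dual. It corresponds to the constant-step regime of the ADMM in \cite{Boley}. Entrywise bounds that keep the iterates inside the true support were used for a nonconvex method in \cite{NNSAJ}. The eigenvalue calculation behind (iii) is of the kind made in \cite{BBNPW,IH,PL}.

Section 2 describes the model and collects the tools. Section 3 states the algorithm and proves the three theorems. Section 4 compares the formulas with the experiments of \cite{YT}, and Section 5 concludes.

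\section{Preliminaries}

A \emph{line} of a matrix is a row or a column. We write $\|B\|$ for the spectral norm, $\|B\|_\infty$ for the largest absolute entry, and $\|B\|_{2,\infty}$ and $\|B\|_{1,\infty}$ for the largest $\ell_2$ and $\ell_1$ norm of a line. Recall that $\|B\|\le\|B\|_{1,\infty}$. The entrywise product is $\circ$. The map $\clip$ truncates each entry to $[-\mu,\mu]$, and $\Pi$ truncates each singular value at $1$. Both are projections onto convex sets in the Frobenius norm.

Throughout, $u^*$ is deterministic and the entries of $v^*$ are independent. Each is $0$ with probability $1-\rho$ and is otherwise uniform on $[-a,a]$. Let $\Omega$ be the support of $v^*$ and $v_{\min}$ its smallest nonzero magnitude. We measure the penalty by
\[
\eta=\gamma a/\mu .
\]
The lower bound needs nothing more. The other results use the following assumption.

\medskip\noindent\textbf{Assumption A.}
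The numbers $\rho,\eta>0$ are fixed, $4\rho(1+\eta)^2<1$, $\mu=m^{-1/2}$ and $m\to\infty$. The matrix $u^*$ has rank $r\ge1$ and compact singular value decomposition $U\Sigma V^T$. With $\ell=m^{1/100}$, all rows $U_i$, $V_j$ have norm at most $\theta=\sqrt{\ell/m}$, and $\sigma:=\gamma\sigma_r(u^*)\ge\sqrt m/\log m$.
\medskip

In particular $r\le\ell$. For fixed $a$ and $r\le m^{1/101}$, a product of two independent Gaussian factors, as used in \cite{YT}, satisfies the conditions on $u^*$ with probability tending to one. Under Assumption A, $m$ is taken large. The constants $c,C>0$ depend only on $\rho$, $\eta$ and the inertial parameter $\alpha$, and $o(1)$ is uniform in the iteration index.

Besides the scalar Chernoff and Hoeffding inequalities, we use three facts.
\begin{itemize}
\item[(P1)] If an $m\times m$ matrix $B$ has independent, symmetrically distributed entries with $|B_{ij}|\le s$ and $\mathbb EB_{ij}^2\le\tau^2$, then $\mathbb P(\|B\|\ge2(1+\epsilon)\tau\sqrt m+t)\le2me^{-c_\epsilon t^2/s^2}$ for $0<\epsilon\le1/2$. This is \cite[Corollary 3.12]{BvH}, applied to the symmetric dilation.
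\item[(P2)] If the entries are independent, centered and bounded by $s$, then $\|B\|\le Cs\sqrt m$ with probability at least $1-2e^{-m}$ \cite[Theorem 4.4.5]{Ver}.
\item[(P3)] If $B_j$ are independent centered symmetric $d\times d$ matrices and $B_j^2\preceq K_j^2$ for fixed symmetric $K_j$, then $\mathbb P(\|\sum B_j\|\ge t)\le2d\exp(-t^2/(8\|\sum K_j^2\|))$ \cite[Theorem 1.3]{Tropp}.
\end{itemize}

Let $P=UU^T$ and $Q=VV^T$. The projection onto the tangent space at $u^*$ is $\cP B=BQ+PB(I-Q)$, and $\cP^\perp B=(I-P)B(I-Q)$. We work with the norm
\[
\dn B=\max\{\|B\|_F,\ \ell^{-1}\sqrt m\,\|B\|_{2,\infty}\}.
\]
Call $B$ \emph{balanced} if $\|B\|_\infty\le1$, $\|B\|\le C\sqrt m$, and all the matrices $\sum_jB_{ij}V_jV_j^T$ and $\sum_iB_{ij}U_iU_i^T$ have norm at most $C\theta\sqrt{\log m}$.

\begin{lemma}\label{norms}
Let $B$ be any matrix and let $X=\cP X$.

{\rm(a)} $\|\cP B\|_F\le\sqrt{2r}\|B\|$ and $\|e_i^T\cP B\|\le\|e_i^TBV\|+\theta\|B\|$, and likewise for columns. Hence $\dn{\cP B}\le2\dn B$ and $\dn{\cP B}\le\ell\|B\|_{1,\infty}$.

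{\rm(b)} $\|B\circ X\|\le\ell^2m^{-1}\|B\|\dn X$. In particular $\|X\|_\infty\le\ell^2m^{-1}\dn X$.

{\rm(c)} If $B$ is balanced, then $\dn{\cP(B\circ X)}\le o(1)\dn X$.
\end{lemma}

\begin{proof}
Part (a) follows from the formula for $\cP B$, which has rank at most $2r$, and from $\|e_i^TBV\|\le\theta\|B\|_{1,\infty}$.

If $L,R$ have columns $L^s,R^s$, then $x^T(B\circ LR^T)y=\sum_s(x\circ L^s)^TB(y\circ R^s)$. By Cauchy--Schwarz, $\|B\circ LR^T\|$ is at most $\|B\|$ times the largest row norm of $L$ times that of $R$. Applying this to $X=(XV)V^T+U(X^TU)^T-(PXV)V^T$ gives (b) with the factor $2\ell^{3/2}+\ell\le\ell^2$. For the entrywise bound take $B=e_ie_j^T$.

For (c), the splitting $X=XQ+PX(I-Q)$ gives
\[
\|e_i^T(B\circ X)V\|\le\|e_i^TX\|\,\Big\|\sum_jB_{ij}V_jV_j^T\Big\|+\theta\|X\|_F ,
\]
and likewise for columns. Now use (a), (b) and $\ell^{-1}\sqrt m\,\theta=\ell^{-1/2}$.
\end{proof}

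The next lemma says that singular value thresholding is nearly affine around $\gamma u^*$.

\begin{lemma}\label{svt}
Let $\|E\|\le C\ell$ and $\|\cP^\perp E\|\le1-c$. Put $G=\Pi(\gamma u^*+E)$, $A=G-E$ and $N=\cP G-UV^T$. Then $\gamma u^*-A$ has rank $r$, and
\[
\dn N+\dn{\cP^\perp A}\le o(1)\dn A,\qquad \|\cP^\perp A\|_\infty\le\frac{8\ell^2}{m\sigma}\dn A^2 .
\]
\end{lemma}

\begin{proof}
Write $\gamma u^*+E$ in $2\times2$ blocks with respect to $P$ and $Q$. The inverse of the leading block has norm at most $2/\sigma$, so the Schur complement has norm at most $1-c+2\|E\|^2/\sigma<1$. Subtracting it from the last block leaves a matrix of rank $r$. Hence exactly $r$ singular values exceed $1$, and $u=\gamma u^*-A=(I-\Pi)(\gamma u^*+E)$ has rank $r$.

Since $\|A\|\le1+\|E\|\le\sigma/2$, we have $\|(U^TuV)^{-1}\|\le2/\sigma$. The Schur complement of $u$ vanishes, that is,
\[
\cP^\perp A=-(I-P)AV(U^TuV)^{-1}U^TA(I-Q).
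\]
The rows of $(I-P)A$ and the columns of $A(I-Q)$ have norm at most $2\ell m^{-1/2}\dn A$. This gives the entrywise bound, and also $\dn{\cP^\perp A}\le4\sigma^{-1}\|A\|\dn A$.

Let $\tilde U,\tilde V$ contain the singular vectors of $u$, with projections $\tilde P,\tilde Q$. Then $G=\tilde U\tilde V^T+G'$, where $G'=(I-\tilde P)G(I-\tilde Q)$. As $\Pi(2u/\sigma)=\tilde U\tilde V^T$ and $\Pi(2\gamma u^*/\sigma)=UV^T$, we have $\|\tilde U\tilde V^T-UV^T\|_F\le2\|A\|_F/\sigma$. As $(I-\tilde P)\gamma u^*=(I-\tilde P)A$, and similarly on the right,
\[
\|\cP G'\|_F\le\|(I-\tilde P)U\|_F+\|(I-\tilde Q)V\|_F\le2\|A\|_F/\sigma .
\]
Thus $\|N\|_F\le4\|A\|_F/\sigma$, and so $\dn N\le4\ell^{-1}\log m\,\dn A$.
\end{proof}

Finally, we need the linear recursion that will govern the tangent space. For $\alpha\in[0,1]$ let
\[
(c_0,c_1,c_2,c_3)=\rho\,\big(2+2\alpha,\ -2\alpha-(1+\alpha)^2,\ 2\alpha(1+\alpha),\ -\alpha^2\big).
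\]

\begin{lemma}\label{linear}
{\rm(a)} Let $\rho\alpha(2+3\alpha)<1$ and $\epsilon_k\to0$. There are $C,\epsilon>0$ and $\kappa\in(0,1)$ with the following property. If a sequence in a normed space satisfies $x_k=0$ for $k\le0$ and
\[
\Big\|x_{k+1}-\sum_{i=0}^3c_ix_{k-i}\Big\|\le(\epsilon_k+\epsilon)\max_{0\le i\le3}\|x_{k-i}\|+s_k\qquad(0\le k<n),
\]
then $\|x_k\|\le C\sum_{j<k}\kappa^{k-j}s_j$ for $k\le n$.

{\rm(b)} Let $\rho\alpha(2+3\alpha)>1$ and $c_{ik}\to c_i$. There is $\kappa>1$ with the following property for every large $n$. If $h_j=0$ for $j<n$, $h_n=1$, and $h_{k+1}=\sum_ic_{ik}h_{k-i}$ for $k\ge n$, then $\max_{j\le k}|h_j|\ge\kappa^k$ for all large $k$.
\end{lemma}

\begin{proof}
The characteristic polynomial is the product of $z^2-(1+\alpha)tz+\alpha t$ over the two values $t=\rho\pm\mathrm i\sqrt{\rho-\rho^2}$. We use the Schur--Cohn test for $z^2+a_1z+a_0$ with $|a_0|<1$. Both roots lie in the open unit disc if $(1-|a_0|^2)^2-|a_1-a_0\bar a_1|^2$ is positive, and one lies outside the closed disc if it is negative. Here this quantity equals
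\[
(1-\alpha^2\rho)^2-(1+\alpha)^2(\rho-2\alpha\rho^2+\alpha^2\rho^2)=(1-\rho)\big(1-\rho\alpha(2+3\alpha)\big).
\]
Let $M$ be the companion matrix, acting on $(x_k,\dots,x_{k-3})$.

In case (a), $\|M^j\|\le C\kappa_1^j$ for some $\kappa_1<1$. In the equivalent norm $\sup_j\kappa_1^{-j}\|M^jx\|$, one step multiplies the norm by at most $\kappa_1+C(\epsilon_k+\epsilon)$ and adds at most $Cs_k$. For small $\epsilon$, all but finitely many of these factors are below some $\kappa<1$.

In case (b), split $x=x'+x''$ according to the eigenvalues outside and inside the closed disc. Choose norms with $\|Mx'\|\ge\kappa_1\|x'\|$ and $\|Mx''\|\le\kappa_2\|x''\|$, where $\kappa_1>\kappa_2>1$. The vector $(1,0,0,0)$ is cyclic for $M$, so it has $x'\ne0$ and lies in a cone $\|x''\|\le L\|x'\|$. Every matrix close enough to $M$ preserves this cone and multiplies $\|x'\|$ on it by at least $\kappa_2$. Take any $\kappa\in(1,\kappa_2)$.
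\end{proof}

\section{Inertial ADMM for solving the robust principal component pursuit problem}

Algorithm \ref{alg} is the method of \cite{YT}, applied to (\ref{rpcp}) and started at zero. It is the GADMM if $\alpha_k\equiv0$, and it is (\ref{admm}) if moreover $\lambda_k\equiv1$.

\begin{algorithm}[htb]
\caption{The inertial ADMM of \cite{YT} for the RPCP problem}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\gamma$, $\alpha_k$, $\lambda_k$, and $v^1=y^1=p^1=0$. For $k=1,2,\dots$:
\STATE $u^{k+1}=\arg\min_u\{\|u\|_*+\langle y^k,u\rangle+\frac\gamma2\|u+v^k-b\|_F^2\}$, \quad $z^k=\lambda_k(u^{k+1}+v^k-b)$;
\STATE $v^{k+1}=\arg\min_v\{\mu\|v\|_1+\langle y^k+\alpha_{k+1}p^k,v\rangle+\frac\gamma2\|v-v^k+(1+\alpha_{k+1})z^k\|_F^2\}$;
\STATE $y^{k+1}=y^k+\alpha_{k+1}p^k+\gamma[v^{k+1}-v^k+(1+\alpha_{k+1})z^k]$;
\STATE $p^{k+1}=\alpha_{k+1}(p^k+\gamma z^k)$.
\end{algorithmic}
\end{algorithm}

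Put $\bar w^k=\gamma v^k-y^k$ and $w^k=\bar w^k+p^k$. Solving the subproblems gives $w^1=\bar w^1=0$ and
\begin{equation}\label{dr}
\left\{
\begin{aligned}
&y^k=-\clip\bar w^k,\qquad \gamma v^k=\bar w^k-\clip\bar w^k,\\
&\gamma u^{k+1}=(I-\Pi)(\gamma b-\gamma v^k-y^k),\\
&w^{k+1}=\bar w^k+\lambda_k\gamma(b-u^{k+1}-v^k),\qquad \bar w^{k+1}=w^{k+1}+\alpha_{k+1}(w^{k+1}-w^k).
\end{aligned}
\right.
\end{equation}
Thus $w^{k+1}=(1-\lambda_k)\bar w^k+\lambda_kJ_b\bar w^k$, where
\[
2J_bw-w=\gamma b+(2\Pi-I)(\gamma b+2\clip w-w).
\]
The map $J_b$ is firmly nonexpansive, and $\|J_bw-J_{b'}w\|_F\le\gamma\|b-b'\|_F$.

We begin with the parameter range of the general convergence theory.

\begin{theorem}\label{lower}
Let $m$, $u^*$, $\rho$, $\mu$ and $\gamma$ be arbitrary. Let $\{\alpha_k\}$ be nondecreasing, and suppose that
\begin{equation}\label{range}
0\le\alpha_k\le\alpha<1,\qquad 0<\lambda_k\le\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.
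\end{equation}
There is $c>0$, depending only on $\alpha$, such that for every $k\ge1/\eta$:

{\rm(i)} $\mathbb E\|v^k-v^*\|_F^2\ge c\,(\eta k)^{-3}\,\mathbb E\|v^*\|_F^2$;

{\rm(ii)} $\mathbb P(\sign v^k=\sign v^*)\le\exp(-c\rho m^2/(\eta k))$.
\end{theorem}

\begin{proof}
In this proof all norms are Frobenius norms, and constants depend only on $\alpha$. We first bound the sensitivity of $y^k$ to the data, using the energy of \cite{AA,AC}. Run the algorithm on $b$ and on $b'$. Let $x_k$ and $\bar x_k$ be the differences of the two $w^k$ and of the two $\bar w^k$, with $x_0=0$. Put $\epsilon=\gamma\|b-b'\|$ and $\omega=\alpha(1+\alpha)/(1-\alpha)^2$.

By (\ref{range}), $\omega\le(2-\lambda_k)/\lambda_k$. So $x_{k+1}$ lies within $2\epsilon$ of a point $z$ with $\|z\|^2+\omega\|z-\bar x_k\|^2\le\|\bar x_k\|^2$. Fix $n$ and let $M=\max_{k\le n}\|x_k\|$. For $k<n$,
\[
\|x_{k+1}\|^2+\omega\|x_{k+1}-\bar x_k\|^2\le\|\bar x_k\|^2+C\epsilon(M+\epsilon).
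\]
With $d_k=\|x_k-x_{k-1}\|^2$, we have
\begin{align*}
\|\bar x_k\|^2&=(1+\alpha_k)\|x_k\|^2-\alpha_k\|x_{k-1}\|^2+\alpha_k(1+\alpha_k)d_k,\\
\|x_{k+1}-\bar x_k\|^2&\ge(1-\alpha_k)(d_{k+1}-\alpha_kd_k).
\end{align*}
Let $\Lambda_k=\|x_k\|^2-\alpha_k\|x_{k-1}\|^2+\omega(1-\alpha_k)d_k$. Since $\alpha_k\le\alpha_{k+1}$ and $\alpha_k(1+\alpha_k)\le\omega(1-\alpha_k)^2$, we get $\Lambda_{k+1}\le\Lambda_k+C\epsilon(M+\epsilon)$. As $\Lambda_1=0$, this gives $(1-\alpha)M^2\le Cn\epsilon(M+\epsilon)$, so $M\le Cn\epsilon$. Hence the two multipliers satisfy
\begin{equation}\label{lip}
\|y^k-y'^k\|\le C_0k\gamma\|b-b'\|.
\end{equation}

Let $\delta=\min\{a,\mu/(2C_0k\gamma)\}$, so that $\delta/a\ge c/(\eta k)$. Suppose that $b'$ arises from $b$ by reversing the signs of $j$ outliers of magnitude at most $\delta$. Then $\|y^k-y'^k\|^2\le\mu^2j$. Wherever $v^k$ is nonzero, $y^k=-\mu\sign v^k$. So at most $j/4$ of the reversed outliers receive their correct sign in both runs.

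For (i), reverse all outliers with magnitude in $[\delta/2,\delta]$. This preserves the law of $v^*$, and the two squared errors add up to at least $3j\delta^2/16$. Now use $\mathbb Ej=\rho m^2\delta/(2a)$ and $\mathbb E\|v^*\|^2=\rho m^2a^2/3$.

For (ii), condition on everything except the signs of the $n$ outliers of magnitude at most $\delta$. At most one of the $2^n$ sign patterns is recovered at step $k$. So the probability is at most $\mathbb E2^{-n}=(1-\rho\delta/(2a))^{m^2}$.
\end{proof}

\begin{remark}\label{halpern}
The range (\ref{range}) contains that of \cite[Theorem 3.1]{YT}. The bound on $\lambda_k$ there involves auxiliary numbers $\sigma,\delta$ and is largest at $\sigma=0$. With $x=\delta(1-\alpha)$, the comparison reduces to $x^2-\alpha(1+3\alpha)x+\alpha(1+\alpha^2+2\alpha^3)\ge0$, and the discriminant is $\alpha(\alpha(1+\alpha)^2-4)\le0$.

The conclusions of Theorem \ref{lower} also hold for the Halpern iteration $\bar w^{k+1}=\tau_k\big((1-\lambda_k)\bar w^k+\lambda_kJ_b\bar w^k\big)$, with $\tau_k\in[0,1]$, $\lambda_k\in[0,2]$ and $(v^k,y^k)$ as in (\ref{dr}). Indeed, (\ref{lip}) is then immediate, with $C_0=2$.
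\end{remark}

Next, we allow parameters outside (\ref{range}). For a fixed $\alpha\in[0,1]$, take
\begin{equation}\label{schedule}
\lambda_k=1,\qquad \alpha_{k+1}=\min\Big\{\alpha,\frac{k-1}{k+2}\Big\}\qquad(k\ge1).
\end{equation}
The case $\alpha=0$ is the classical ADMM, and $\alpha=1$ is Nesterov's inertia. For any sequence, write $\wh B_k=B_k+\alpha_{k+1}(B_k-B_{k-1})$, so that $\wh B_1=B_1$. Define the \emph{effective time} by $T_1=0$ and $T_{k+1}=\wh T_k+1$. Then
\[
T_k=\frac k{1-\alpha}+O(1)\quad(\alpha<1),\qquad T_k=\frac{(k-1)(k+6)}8\quad(\alpha=1).
\]

\begin{theorem}\label{main}
Let Assumption A and {\rm(\ref{schedule})} hold, and let $\rho\alpha(2+3\alpha)<1$. There are $C>0$ and $\kappa\in(0,1)$, depending only on $\rho,\eta,\alpha$, such that the following statements hold with probability tending to one.

{\rm(i)} For all $k\ge2$, $u^k$ has rank $r$, $v^k$ is supported in $\Omega$, and $\gamma\|u^k-u^*\|_F\le C\sqrt r$.

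{\rm(ii)} Let $T_k\le m^{7/5}/2$. If $\gamma T_k|v^*_{ij}|\le(1-m^{-2/5})\mu$, then $v^k_{ij}=0$. If $\gamma T_k|v^*_{ij}|\ge(1+m^{-2/5})\mu$, then $\sign v^k_{ij}=\sign v^*_{ij}$.

{\rm(iii)} As $k\to\infty$ with $T_k\le m^{3/10}$,
\[
\frac{\|v^k-v^*\|_F}{\|v^*\|_F}\sim
\begin{cases}
(1-\alpha)^{3/2}\,\eta^{-3/2}\,k^{-3/2},&\alpha<1,\\
8\sqrt2\,\eta^{-3/2}\,k^{-5/2},&\alpha=1.
\end{cases}
\]

{\rm(iv)} The least $k_*$ such that $\sign v^k=\sign v^*$ for all $k\ge k_*$ satisfies
\[
k_*\sim\frac{(1-\alpha)\mu}{\gamma v_{\min}}\quad(\alpha<1),\qquad k_*\sim\sqrt{\frac{8\mu}{\gamma v_{\min}}}\quad(\alpha=1).
\]

{\rm(v)} The pair $(u^*,v^*)$ solves {\rm(\ref{rpcp})}. There is $k_2\sim k_*$ such that
\[
\gamma\|u^k-u^*\|_F+\gamma\|v^k-v^*\|_F\le\kappa^{k-k_2}\qquad\text{for all }k>k_2 .
\]
\end{theorem}

The variable $\rho m^2v_{\min}/a$ converges in law to a standard exponential variable $\mathcal E$. So (iv) gives the limits in law
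\[
\frac{k_*}{m^2}\to\frac{(1-\alpha)\rho}{\eta\,\mathcal E}\quad(\alpha<1),\qquad \frac{k_*}{m}\to\sqrt{\frac{8\rho}{\eta\,\mathcal E}}\quad(\alpha=1).
\]
The mechanism is as follows. An undetected outlier acts on its multiplier as a constant force, so that $-y^k_{ij}\approx\gamma T_kv^*_{ij}$ until the bound $\pm\mu$ is reached. The proof shows that the coupling through the low-rank block does not disturb this motion, even when $\alpha_k\to1$.

\begin{proof}
Multiply $b,u^*,v^*,u^k,v^k$ by $\gamma$, so that $\gamma=1$ and $a=\eta\mu$. Let $q=1$ if $\alpha<1$, and $q=2$ if $\alpha=1$.

If $B_1=0$ and $B_{k+1}=\wh B_k+f_k$, then
\[
B_{k+1}-B_k=\sum_{j\le k}\pi_{jk}f_j,\quad B_{k+1}=\sum_{j\le k}g_{jk}f_j,\quad\text{where}\quad \pi_{jk}=\prod_{i=j+1}^k\alpha_{i+1},\quad g_{jk}=\sum_{i=j}^k\pi_{ji}.
\]
We have $\pi_{jk}\le\alpha^{k-j}$, and $\pi_{jk}=\frac{j(j+1)(j+2)}{k(k+1)(k+2)}$ when $\alpha=1$. Therefore
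\begin{equation}\label{kernel}
T_{k+1}-T_k\asymp k^{q-1},\qquad g_{jk}\asymp\min\{j,k-j+1\}^{q-1},\qquad \sum_{j\le k}\pi_{jk}j^{-q}\le C/k .
\end{equation}

Put $Y_k=-y^k$, $D_k=v^*-v^k$, $A_k=u^*-u^{k+1}$ and $E_k=Y_k+D_k$. By (\ref{dr}), $w^{k+1}=v^*+Y_k+A_k$, and
\begin{gather}
G_k:=\Pi(u^*+E_k)=E_k+A_k,\label{G}\\
Y_{k+1}=\clip(\wh Y_k+\wh A_k+v^*)=\wh Y_k+\wh A_k+D_{k+1}.\label{Y}
\end{gather}
Split $Y_k=Z_k+H_k$, where $Z_1=H_1=0$ and
\begin{equation}\label{ZH}
Z_{k+1}=\wh Z_k+\wh A_k,\qquad H_{k+1}=\wh H_k+D_{k+1}.
\end{equation}
Let $X_k=\cP Z_k$, $W_k=\cP^\perp Z_k$ and $\Xi_k=\mathbf 1_\Omega\circ(Y_{k+1}-\wh Y_k)$.

\medskip\noindent\emph{Step 1: the uncoupled motion and the random event.}
Define
\[
H^0_k=\clip(T_kv^*),\qquad D^0_1=v^*,\qquad D^0_{k+1}=H^0_{k+1}-\wh H^0_k,\qquad E^0_k=H^0_k+D^0_k.
\]
Each entry of these matrices is an odd function of the corresponding entry $f$ of $v^*$. For $f\ge0$ we have $-H^0_{k+1}\le D^0_{k+1}\le f$. Hence $\|E^0_k\|_\infty\le(1+\eta)\mu$. For $k\ge3$ and $f\ge0$, the entry of $D^0_{k+1}$ equals
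\begin{equation}\label{D0}
f\ \text{ if } f\le\frac\mu{T_{k+1}},\qquad -\alpha_{k+1}\mu\Big(1-\frac{T_{k-1}}{T_k}\Big)\ \text{ if } f=\frac\mu{T_k},\qquad 0\ \text{ if } f\ge\frac\mu{T_{k-1}},
\end{equation}
and is linear on the two intervals in between. Let $\chi_k$ be the indicator matrix of $\{T_k|v^*_{ij}|>\mu\}$, and let $\rho_k$ be the mean of its entries. Then $\rho_k$ does not depend on $m$, and $\rho_k\to\rho$.

With probability tending to one, the following hold for all $k$.
\begin{itemize}
\item[(R1)] $m^2/\log m\le\mu/v_{\min}\le m^2\log m$, and $\sum_{\Omega}\mu/|v^*_{ij}|\le m^2\log^2m$.
\item[(R2)] $\|E^0_k\|\le1-c$ and $\dn{\cP E^0_k}\le C\sqrt r$.
\item[(R3)] The centered matrices $\chi_k-\rho_k$ and $\mathbf 1_\Omega-\rho$ are balanced.
\item[(R4)] For each deterministic interval $I\subset(0,\infty)$ used below, at most $C(m|I|/\mu+\log m)$ entries in any line of $v^*$ have magnitude in $I$, and at most $C(m^2|I|/\mu+\log m)$ in the whole matrix. Boundedly many intervals are used for each $k$.
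\end{itemize}
Indeed, (R1) follows from the law of $v_{\min}$ and from Markov's inequality for the sum of the terms not exceeding $m^2\log m$. By (P1) and $2(1+\eta)\sqrt\rho<1$, we get the first part of (R2). By Hoeffding's inequality, the rows of $E^0_kV$ and $(E^0_k)^TU$ have norm at most $C\mu\sqrt{r\log m}$, and Lemma \ref{norms}(a) gives the second part. Property (R3) follows from (P2) and (P3), and (R4) from Chernoff's inequality. A union bound over $k\le m^3$ suffices. For larger $k$, (R1) implies that $\chi_k=\mathbf 1_\Omega$, that $E^0_k$ no longer changes, and that the intervals depending on $k$ contain no entries. Also $\rho_k=\rho+O(m^{-3})$ for such $k$.

On this event we prove the following statement by induction on $n$:
\begin{equation}\label{hyp}
\begin{gathered}
\dn{X_k}\le\ell\quad\text{and}\quad\|W_k\|_\infty\le\ell^{-2}m^{-1}\qquad(k\le n),\\
\|\wh A_k\|_\infty\le\tfrac14\mu\max\{T_{k+1}^{-1},m^{-7/5}\}\qquad(k<n).
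\end{gathered}
\end{equation}
It is trivial for $n=1$. Assume it for $n$. By Lemma \ref{norms}(b), $\|Z_k\|_\infty\le\zeta:=2\ell^3/m$ for $k\le n$. No constant below depends on $n$.

\medskip\noindent\emph{Step 2: single entries.}
Fix an entry and omit its subscripts. By symmetry let $v^*=f\ge0$ there. Call the entry \emph{tiny} if $0<f\le\mu m^{-7/5}$. Put $\xi_k=T_kf+Z_k$, and call the first index $s$ with $\xi_s\ge\mu$ the \emph{contact time}. Since $\xi_k\ge-\zeta$, (\ref{Y}) gives $Y_k=\xi_k$ and $v^k=0$ for $k<s$. It also gives $Y_s=\mu$ and $v^s=\xi_s-\mu$. If $f=0$ there is no contact. Hence $v^k$ and $D_k$ are supported in $\Omega$ for $k\le n$.

At contact we have $T_sf\ge\mu/2$. If the entry is not tiny, (\ref{hyp}) therefore gives $|\wh A_k|\le f/2$ for $s\le k<n$. By induction, $\xi_k$ keeps increasing, $Y_k$ stays at $\mu$, and $v^k>0$ for $k>s$. Thus, for $k\le n$,
\begin{equation}\label{formula}
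Y_k=\clip(T_kv^*+Z_k)\quad\text{at all entries that are not tiny.}
\end{equation}
Let $k_0$ be the last index with $T_{k_0}\le m^{7/5}/2$. Tiny entries have no contact up to $k_0$, so (\ref{formula}) holds for them too when $k\le k_0$.

At a tiny entry we claim that $|\Xi_k|\le10\zeta$ for all $k<n$. Put $d_k=Y_k-Y_{k-1}$ and $h_k=H_k-H_{k-1}$, with $d_1=h_1=0$. Since $|Y_k|\le\mu$,
\begin{equation}\label{between}
d_{k+1}\ \text{ lies between }\ 0\ \text{ and }\ \alpha_{k+1}d_k+f+\wh A_k .
\end{equation}
So $h_{k+1}$ lies between $Z_k-Z_{k+1}$ and $\alpha_{k+1}h_k+f$. Hence $h_k\ge-2\zeta$, and $h_{k+1}>2\zeta$ implies $h_k\ge h_{k+1}-f$. If some $h_k$ exceeded $3\zeta$, then at least $\zeta/f$ consecutive increments would exceed $2\zeta$. Their sum would exceed $2\zeta^2/f>3\mu$, whereas $|H_k|\le\mu+\zeta$. So $|h_k|\le3\zeta$ and $|d_k|\le5\zeta$, which proves the claim.

\medskip\noindent\emph{Step 3: the rank stays equal to $r$.}
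For $k\le n$ define $F_k$ and $F'_k$ by
\begin{equation}\label{Hdec}
H_k=H^0_k-\rho_kX_k+F_k,\qquad F_k=F'_k-(\chi_k-\rho_k)\circ X_k .
\end{equation}
By (\ref{formula}), $F'_k=-\chi_k\circ W_k$ except at two kinds of entries. Tiny entries number at most $C\log m$ per line, and there $|F'_k|\le3\mu$. The other entries with $\big|T_k|v^*_{ij}|-\mu\big|\le\zeta$ number at most $C\ell^3\sqrt m$ per line, and there $|F'_k|\le C\zeta$. Hence $\|F'_k\|_{1,\infty}\le2\ell^{-2}$. By (R3) and Lemma \ref{norms},
\begin{equation}\label{F}
\|F_k\|=o(1),\qquad \dn{\cP F_k}\le o(1)(1+\dn{X_k}).
\end{equation}
Now $E_1=E^0_1$, and $E_k=Z_k+2H_k-\wh H_{k-1}$ for $k\ge2$. Since $\cP^\perp X_j=0$, we obtain $\|\cP^\perp E_k\|\le\|E^0_k\|+o(1)$ and $\|E_k\|\le C\ell$. So Lemma \ref{svt} applies to (\ref{G}) for all $k\le n$. In particular $u^{k+1}$ has rank $r$. Write $N_k=\cP G_k-UV^T$.

\medskip\noindent\emph{Step 4: the tangent part is bounded.}
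By (\ref{G}) and (\ref{ZH}),
\begin{equation}\label{X}
X_k+\cP A_k=UV^T+N_k-\cP(H_k+D_k),\qquad X_{k+1}=\wh X_k+\cP\wh A_k .
\end{equation}
Insert $H_k+D_k=2H_k-\wh H_{k-1}$ and (\ref{Hdec}). With (R2), (\ref{F}) and Lemma \ref{svt}, the first identity gives $\dn{A_k}\le C\sqrt r+C\max_{0\le i\le2}\dn{X_{k-i}}$, where $X_j=0$ for $j\le0$. The second identity then gives
\begin{equation}\label{Xrec}
\Big\|X_{k+1}-\sum_{i=0}^3c_iX_{k-i}\Big\|_\diamond\le(\epsilon_k+o(1))\max_{0\le i\le3}\dn{X_{k-i}}+C\sqrt r\qquad(k\le n).
\end{equation}
Here $\epsilon_k\to0$ accounts for replacing $\alpha_j,\rho_j$ by their limits, and it does not depend on $m$. By Lemma \ref{linear}(a),
\begin{equation}\label{bounded}
\dn{X_{k+1}}+\dn{A_k}\le C\sqrt r\le\ell\qquad(k\le n).
\end{equation}
This is the first bound in (\ref{hyp}) for $n+1$. Lemmas \ref{norms}(b) and \ref{svt} now also give
\begin{equation}\label{Ainf}
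\|A_k\|_\infty\le2\ell^2m^{-1}\dn{A_k}.
\end{equation}

\medskip\noindent\emph{Step 5: the low-rank error decays.}
From (\ref{G}) and (\ref{Y}) we get $G_{k+1}-\wh G_k=A_{k+1}+2D_{k+1}-\wh D_k$. Hence, for $k<n$,
\[
\cP A_{k+1}=-\cP(2D_{k+1}-\wh D_k)+N_{k+1}-\wh N_k,\qquad D_{k+1}=\Xi_k-\mathbf 1_\Omega\circ\wh A_k .
\]
By (R3) and Lemmas \ref{norms} and \ref{svt}, $\dn{\cP(\mathbf 1_\Omega\circ A_j)-\rho A_j}\le o(1)\dn{A_j}$. After the terms $o(1)\dn{A_{k+1}}$ are absorbed, $\{A_k\}$ satisfies the hypothesis of Lemma \ref{linear}(a). We may take $s_k=C\ell\sum_{i=0}^2\|\Xi_{k-i}\|_{1,\infty}$ for $k\ge3$, and $s_k=C\ell$ for $k\le2$. So
\begin{equation}\label{Arec}
\dn{A_k}\le C\ell\Big(\kappa^k+\sum_{j<k}\kappa^{k-j}\|\Xi_j\|_{1,\infty}\Big)\qquad(k\le n).
\end{equation}

Let $3\le k<n$. By (\ref{D0}) and (R4),
\[
\|D^0_{k+1}\|_{1,\infty}\le C\mu\,(mk^{-2q}+mk^{-q-2}+k^{-1}\log m).
\]
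At an entry that is not tiny, (\ref{formula}) gives $|\Xi_k|\le|D^0_{k+1}|+4\zeta$, and $\Xi_k=0$ if $T_{k-1}|v^*_{ij}|\ge2\mu$. At a tiny entry, $|\Xi_k|\le10\zeta$. Using (R4) and $\mu/k\le k^{-q}+m^{-1}$, we obtain
\begin{equation}\label{Xi}
\|\Xi_k\|_{1,\infty}\le C\sqrt m\,k^{-2q}+C\ell^3\log m\,(k^{-q}+m^{-1}).
\end{equation}
This is trivially true for $k\le2$ as well. We use (\ref{bounded}) if $k^q\le m^{1/4}$, and (\ref{Arec}) otherwise, to get
\begin{equation}\label{decay}
\dn{A_k}\le\ell^5\min\{1,\ m^{1/4}k^{-q}+m^{-1}\}\qquad(k\le n).
\end{equation}
By (\ref{Ainf}), $\|\wh A_n\|_\infty\le C\mu(m^{-0.18}n^{-q}+m^{-1.43})$. This implies the third bound in (\ref{hyp}) for $n+1$.

\medskip\noindent\emph{Step 6: the tiny entries settle.}
A tiny entry may leave the bound $\mu$ again after contact. We show that this lasts for a negligible time. Let $k_1$ be the first index with $T_{k_1}v_{\min}\ge\mu+\zeta$, and let $k_2=k_1+\lceil m^{2/q-1/20}\rceil$. By (R1), $k_0<k_1\sim k_2$ and $k_2^q\le Cm^2\log m$. In this step we assume $n\ge k_2$. Then every entry of $\Omega$ has made contact by time $k_1$. Put
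\[
S=\sum_{k=k_0}^n\|\wh A_k\|_\infty .
\]

Take an entry with $f>0$, and suppose that $Y_s=\mu$ and $Y_{s+1},\dots,Y_{t+1}<\mu$, where $t<n$. By Step 2, the entry is tiny and $s>k_0$. We have $d_s\ge0$, and $Y_{k+1}\ge\wh Y_k+f+\wh A_k$ for $s\le k\le t$. Hence
\[
0>Y_{t+1}-Y_s\ge\sum_{j=s}^tg_{jt}(f+\wh A_j).
\]
By (\ref{kernel}), the largest of these weights is at most $C$ times their average. So $f(t-s+1)\le C\sum_{j=s}^t|\wh A_j|$. Summing over all such excursions gives
\begin{equation}\label{exc}
\#\{k\le n:\ k\text{ is after the contact time and }Y_k\ne\mu\}\le CS/f .
\end{equation}

We now bound $S$. For $k_0\le k<n$, (\ref{formula}) shows that $\Xi_k$ is supported on the entries with $0<f\le5\mu m^{-7/5}$. There are at most $Cm^{3/5}$ of them. At such an entry, (\ref{between}) gives
\[
|\Xi_k|\le2f+2|\wh A_k|+|d_k|-|d_{k+1}|,
\]
and the term $2f$ can be dropped if $Y_{k-1}=Y_k=Y_{k+1}=\mu$. The contact time is at most $C(\mu/f)^{1/q}$. Also $|d_{k_0}|\le|\xi_{k_0}-\xi_{k_0-1}|\le C\mu/k_0$, by (\ref{kernel}) and (\ref{hyp}). Together with (\ref{exc}), this yields
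\[
\sum_{k_0\le k<n}|\Xi_k|\le C\big(\mu/k_0+f(\mu/f)^{1/q}+S\big)\le C(\mu k_0^{1-q}+S).
\]
Sum (\ref{Arec}) over $k_0-1\le k\le n$, use (\ref{Xi}) for $j<k_0$, and apply (\ref{Ainf}). The result is
\[
S\le\frac{C\ell^3}m\Big(\frac{\ell^4}m+m^{3/5}(\mu k_0^{1-q}+S)\Big),\qquad\text{so}\qquad S\le C\ell^3m^{-2/5}\mu k_0^{1-q}.
\]

Call an index $k$ \emph{settled} if $Y_k=\mu\sign v^*$ on all of $\Omega$. By (\ref{exc}) and (R1), the number of indices in $[k_1,n]$ that are not settled is at most
\[
CS\mu^{-1}m^2\log^2m\le C\ell^3m^{2/q-1/10}\log^2m=o\big((k_2-k_1)/\log^2m\big).
\]
So $[k_1,k_2]$ contains an interval $[s,t]$ of settled indices with $t-s\ge\log^2m$. If all indices in $[s,k]$ are settled, then $\Xi_j=0$ for $s<j<k$, and (\ref{Arec}) and (\ref{Xi}) give $\dn{A_k}\le\ell^5m^{-1}\kappa^{k-s}$. For $k\ge t$ this implies $\|\wh A_k\|_\infty<v_{\min}$. By (\ref{Y}), $k+1$ is then settled too, and $v^{k+1}=v^*+\wh A_k$ on $\Omega$. By induction,
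\begin{equation}\label{final}
\dn{A_k}\le\ell^5m^{-1}\kappa^{k-k_2},\qquad \sign v^{k+1}=\sign v^*\ \text{ on }\Omega\qquad(k_2\le k\le n).
\end{equation}

\medskip\noindent\emph{Step 7: the normal part stays small.}
Let $n$ be arbitrary again. We use (\ref{decay}) for $k\le k_2$ and (\ref{final}) for $k>k_2$, and get
\[
\sum_{k\le n}k^{q-1}\dn{A_k}^2\le C\ell^{10}(m^{1/4}+k_2^qm^{-2})\le C\ell^{10}m^{1/4}.
\]
Since $W_{n+1}=\sum_{k\le n}g_{kn}\cP^\perp\wh A_k$, Lemma \ref{svt} and (\ref{kernel}) give
\[
\|W_{n+1}\|_\infty\le C\ell^{12}m^{-5/4}\log m\le\ell^{-2}m^{-1}.
\]
This closes the induction, so all the estimates above hold for every $n$.

\medskip
We can now read off the five statements.

(i) This follows from Step 2, Step 3 and (\ref{bounded}).

(ii) This follows from Step 2, because $\zeta<\mu m^{-2/5}$.

(iii) In this range (\ref{formula}) holds at every entry, so $\|D_k-D^0_k\|_F\le Cm\zeta\le C\ell^3$. By (\ref{D0}), $\mathbb E\|D^0_k\|_F^2\ge cmT_k^{-3}\ge cm^{1/10}$. This is much larger than $\ell^6$. By Chernoff's inequality, $\|D^0_k\|_F^2$ and $\|v^*\|_F^2$ are asymptotic to their means, simultaneously for all these $k$, with probability tending to one. The ratio of the means is $3(\eta\mu)^{-3}$ times the integral over $f>0$ of the square of the function in (\ref{D0}).

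If $\alpha<1$, this integral is $\mu^3/(3T_{k+1}^3)+O(\mu^3k^{-4})$. If $\alpha=1$, the two middle intervals dominate. Each has length $\sim16\mu/k^3$, and the value at their common endpoint is $\sim-2\mu/k$. The integral is then $\sim128\mu^3/(3k^5)$. This gives the two formulas.

(iv) By (\ref{final}), $k_*\le k_2+1$. By Step 2, $v^k$ vanishes at the smallest outlier as long as $T_kv_{\min}<\mu-\zeta$. Hence $T_{k_*}\sim\mu/v_{\min}$.

(v) The estimate follows from (\ref{final}) and from $D_{k+1}=-\mathbf 1_\Omega\circ\wh A_k$ for $k\ge k_2$. Moreover, $G_k$ is a subgradient of $\|\cdot\|_*$ at $u^{k+1}$, $Y_k$ is a subgradient of $\mu\|\cdot\|_1$ at $v^k$, and $G_k-Y_k=A_k+D_k\to0$. So any cluster point of $\{y^k\}$ is a Lagrange multiplier for $(u^*,v^*)$.
\end{proof}

The condition on $\rho$ is sharp. Beyond it, the uniform bound in Theorem \ref{main}(i) is replaced by exponential growth.

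\begin{theorem}\label{sharp}
Let Assumption A and {\rm(\ref{schedule})} hold, and let $\rho\alpha(2+3\alpha)>1$. There is $\kappa>1$ such that, for every sufficiently large fixed $K$,
\[
\lim_{m\to\infty}\mathbb P\Big(\max_{2\le k\le K}\gamma\|u^k-u^*\|_F\ge\kappa^K\sqrt r\Big)=1 .
\]
\end{theorem}

\begin{proof}
We keep the notation above. Nothing up to (\ref{Xrec}) uses the stability condition. On the horizon $K$, (\ref{Xrec}) gives $\dn{X_{k+1}}+\dn{A_k}\le C_K\sqrt r$. Then (\ref{Ainf}) and Lemma \ref{svt} give the other two bounds in (\ref{hyp}) directly. Hence (\ref{Hdec}) and (\ref{X}) hold for $k\le K$, with $\|\cP F_k\|_F+\|N_k\|_F=o(\sqrt r)$.

It remains to show that the data excite the unstable mode. Fix a large $n$. Let $\phi$ be a smooth bump function at $1/T_n$, supported in $(0,\eta)$ and vanishing at every other $1/T_j$. Put $\Psi_{ij}=\mu\sign(v^*_{ij})\,\phi''(|v^*_{ij}|/\mu)$. Integration by parts gives
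\[
\int_0^\eta\phi''(f)\min\{T_kf,1\}\,df=-T_k\phi(1/T_k)\quad(k\ge2),\qquad \int_0^\eta\phi''(f)f\,df=0 .
\]
After scaling $\phi$, we therefore have $\mathbb E\,\Psi_{ij}(H^0_k)_{ij}=\mu^2\delta_{kn}$ and $\mathbb E\,\Psi_{ij}v^*_{ij}=0$.

Let $B$ be one of $H^0_k$, $v^*$, $\Psi$. The pairs $(\Psi_{ij},B_{ij})$ are independent, centered and bounded by $C\mu$. So $\langle\cP\Psi,B\rangle$ has mean $\tr\cP\cdot\mathbb E\Psi_{11}B_{11}$ and variance at most $C\mu^4\tr\cP=o(1)$, since $\tr\cP=2mr-r^2$. Also $\langle\Psi,UV^T\rangle$ has mean zero and variance $o(1)$. In particular, $\|\cP\Psi\|_F\le C\sqrt r$ with probability tending to one.

Take inner products of (\ref{Hdec}) and (\ref{X}) with $\cP\Psi/(2r)$. By induction, the inner products with $H_k$ and $X_k$ converge in probability to numbers $h_k$ and $x_k$. These satisfy $x_1=0$ and
\[
h_k=\delta_{kn}-\rho_kx_k,\qquad x_{k+1}=-\wh z_k,\qquad\text{where } z_1=0,\quad z_k=2h_k-\wh h_{k-1}.
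\]
So $\{h_k\}$ is a sequence of the kind in Lemma \ref{linear}(b). Hence there is $\kappa_1>1$ with $\max_{k\le K}|x_k|\ge\kappa_1^K$ for large $K$. By Cauchy--Schwarz, $\max_{k\le K}\|X_k\|_F\ge c\kappa_1^K\sqrt r$ with probability tending to one. Finally, (\ref{ZH}) gives $\|X_k\|_F\le3T_k\max_{j<k}\|A_j\|_F$, and $T_K\le K^2$. So any $\kappa\in(1,\kappa_1)$ will do.
\end{proof}

\begin{remark}
Every $\rho<1/5$ satisfies $4\rho(1+\eta)^2<1$ when $\eta\le0.1$, and every $\rho\in(1/5,1/4)$ does when $\eta$ is small enough. So both sides of the threshold occur under Assumption A. At $\rho=1$ the stability condition formally becomes the classical bound $\alpha<1/3$ of \cite{AA}. Theorem \ref{sharp} concerns fixed horizons. It makes no claim about the limit $k\to\infty$ for fixed $m$.
\end{remark}

\section{Comparison with numerical experiments}

We report no new experiments. Those of \cite{YT} have $r\ge0.05m$ and $\eta=5\sqrt m$, so they lie outside Assumption A. Theorem \ref{lower} allows such ranks and penalties, but the comparisons below are only heuristic.

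First, the runs in the last table of \cite{YT} stop when successive iterates differ by $10^{-7}$. The remaining errors are larger, and often agree between methods to three digits. This is what one expects if a few small outliers are still undetected. For the ADMM, the formula $(\eta k)^{-3/2}$ has no fitted constant, and in all twelve runs the reported relative error in $v$ is between one and four times its value. The three runs with $r=0.05m$ and $\rho=0.05$ are as follows.

\begin{center}
\begin{tabular}{cccc}
\hline
$m$&$k$&$(\eta k)^{-3/2}$&error reported in \cite{YT}\\
\hline
500&58&$1.9\times10^{-6}$&$3.6\times10^{-6}$\\
800&89&$0.7\times10^{-6}$&$1.5\times10^{-6}$\\
1000&76&$0.8\times10^{-6}$&$2.0\times10^{-6}$\\
\hline
\end{tabular}
\end{center}

Second, for constant $\alpha$ and $\lambda$, the multiplier of an undetected outlier moves at a speed proportional to $\lambda/(1-\alpha)$. This is $1.6$ for the GADMM in \cite{YT}, and $1.56$ for the inertial method with $\alpha=0.2$ and $\lambda=1.2496$. Over the twelve problems, these two methods took $907$ and $903$ iterations in total, against $1180$ for the ADMM.

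\section{Conclusions}

On the random RPCP problem with a fixed penalty, the ADMM spends almost all of its iterations waiting for small outliers. The usual inertial and relaxation parameters cannot change the order of this wait, and neither can Halpern acceleration. Under Assumption A, Nesterov's inertia reduces it from order $m^2$ to order $m$, and the fraction $1/5$ of outliers is the sharp limit of its stability.

The lower bound holds for every rank and penalty. The exact results require $\lambda_k=1$, a small penalty and $r\le m^{1/100}$, an exponent that we did not optimize. Larger penalties and ranks proportional to $m$ are not covered by them. All our comparisons are at equal penalty. Increasing the penalty during the run, as in \cite{LCM}, is a different remedy that we have not studied here.

\end{document}
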